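# IDENTIFYING THE CONTAMINATED OBSERVATIONS OF A LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal linear process with sub-Gaussian innovations is observed with iid additive errors that affect an unknown subset of the observations. We ask whether this subset can be found. Suppose that the errors take values in a known uniformly discrete set, and that the spectral density is at most $\sigma^2\exp\{-(\log(\pi/|\omega|))^\gamma\}$ with known $\sigma$ and $\gamma>2$. If $\sigma$ is small, or if a known bound for the contaminated proportion is below a positive level depending on $\sigma$ and $\gamma$, then penalized least squares removes all errors except for a number that has geometric tails *uniformly in the sample size*. For normal innovations the exponent 2 is sharp. There is a uniformly discrete error law under which every rule mislabels a positive fraction of the data, at every level of contamination, whenever the spectral density exceeds a multiple of this function with some $\gamma<2$. For normal innovations identification also fails, whatever the filter, if the errors have a density bounded below on an interval.

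*Key words and phrases:* Contamination, linear process, additive outliers, perfect filtering, spectral zero, deconvolution.

## 1. Introduction

Suppose that a linear process is recorded at times $j=1,\dots,n$ and that some of the records carry an error:

$$Y(j)=X(j)+U(j),\qquad X(j)=\sum_{k=0}^\infty\rho_k\varepsilon(j-k),\qquad U(j)=T(j)e(j).\tag{1.1}$$

The *labels* $T(j)$ are unobserved Bernoulli variables, and $p=P(T(j)=0)$ is the proportion of clean observations. This is an additive outlier model in the sense of Fox (1972).

Hesse (1995) showed that, under regularity conditions, a deconvoluting kernel estimator recovers the marginal density of $X(j)$ almost as fast as if all data were clean. His examples include normal and Laplace errors, and also Bernoulli and Poisson errors. Lepski and Willer (2019) developed the adaptive theory for independent observations. These papers take it for granted that the labels remain unknown. Under dependence, however, the neighbours of an observation carry information about its label. It is therefore natural to ask whether the labels can be found, and the errors removed, with a vanishing proportion of mistakes.

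Exact separation of a sum has been studied in several fields. Furstenberg (1967) proved that two disjoint integrable stationary processes can be recovered from their sum; see also Furstenberg *et al.* (1995). This does not apply when both have positive entropy, as they do in (1.1) with normal innovations. Lev *et al.* (2015) study perfect recovery of structured signals in white normal noise. For band-limited signals, Wolf (1983) removes impulsive errors and Romanov and Ordentlich (2019) recover the signal from its values modulo one. Borichev *et al.* (2018) show that a stationary process with uniformly discrete values and a sufficiently deep exponential spectral zero is periodic. These spectral hypotheses force perfect linear predictability, which a causal linear process never has.

The closest result known to us is that of Garban and Sepúlveda (2020). They find a phase transition for reconstructing the planar Gaussian free field from its values modulo a constant. At low temperature the macroscopic observables can be recovered, and the pointwise error has bounded variance.

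The present paper shows that exact removal is possible in (1.1), even for normal innovations and an arbitrarily large signal. Put

$$f(\omega)=\Big|\sum_k\rho_ke^{ik\omega}\Big|^2,\qquad f_\gamma(\omega)=\exp\{-(\log(\pi/|\omega|))^\gamma\},\qquad|\omega|\le\pi,\ \gamma>1.$$

We assume that the errors lie in a uniformly discrete set $\mathcal A$ and that $f\le\sigma^2f_\gamma$ with $\gamma>2$. For a sufficiently small but fixed proportion of contamination, the number of mistakes then stays bounded in probability as $n\to\infty$ (Theorem 2.1). For normal innovations we show that the exponent 2 cannot be lowered and that discreteness cannot be dropped (Theorem 2.2). We also locate the transition in $1-p$ for finitely many error values (Theorem 2.3). The condition on $f$ is incompatible with the geometric decay of the $\rho_k$ assumed by Hesse, and Theorem 2.2 treats that case separately.

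To define the estimator, write $\int w$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}w(\omega)\,d\omega$. Let $\Gamma_n(w)$ be the Toeplitz matrix with $u'\Gamma_n(w)u=\int|\sum_{j=1}^nu_je^{ij\omega}|^2w$, and put $Q(u)=u'\Gamma_n(f_\gamma)^{-1}u$. Given a bound $q\in[1-p,1]$, let $\hat U$ minimize

$$\Phi(u)=\frac{Q(Y-u)}{2\sigma^2}+\|u\|_0\log(1/q),\qquad u\in\mathcal A^n,\tag{1.2}$$

where $\|u\|_0$ counts the non-zero coordinates and ties are broken by a fixed rule. The estimator uses neither the filter nor the laws of $\varepsilon(j)$ and $e(j)$.

Two ideas in the proofs are borrowed. That a few spikes cannot cancel to high order at one frequency underlies spectral-null codes (Karabed and Siegel (1991)) and superresolution (Donoho (1992)). The balancing of energy against logarithms of distances, scale by scale, is in the spirit of Fröhlich and Spencer (1982).

## 2. Identification

We use the following conditions.

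**A:** The sequences $\varepsilon(j)$, $T(j)$, $e(j)$ are iid and mutually independent, $p\in(0,1)$, and $e(j)\ne0$ a.s. Moreover $0<\sum\rho_k^2<\infty$ and $E\exp(s\varepsilon(1))\le\exp(s^2/2)$ for all real $s$.

**B:** The $e(j)$ take values in a known set $\mathcal A$ which contains 0 and whose points are at distance at least 1 from each other.

**C:** $f\le\sigma^2f_\gamma$ for known $\sigma>0$ and $\gamma>2$.

**D:** The $\varepsilon(j)$ are standard normal.

Condition D is needed only for the negative results. An example for Condition C is

$$\sum_k\rho_kz^k=s\exp\{-(1-z)^{-1/2}\},\qquad s>0.$$

Here $f\le s^2\exp\{-(2/|\omega|)^{1/2}\}$, and the coefficients decay faster than any power. Also $\sigma^2f_\gamma$ itself belongs to a causal filter, because its logarithm is integrable.

Throughout we write $v=\log(\pi/|\omega|)$. Then $f_\gamma=\exp(-v^\gamma)$, and $\int w=\int_0^\infty we^{-v}dv$ for even $w$. Let $M_n=\#\{j\le n:\hat U(j)\ne U(j)\}$, which bounds the number of wrong labels, and let

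$$\vartheta=\sup_{b\in\mathcal A}\sum_{a\in\mathcal A\setminus\{b\}}\exp\Big(-\frac{(a-b)^2}{16\sigma^2}\Big)\le\min\Big\{\#\mathcal A,\ 2\sum_{k\ge1}\exp\Big(-\frac{k^2}{16\sigma^2}\Big)\Big\}.$$

**THEOREM 2.1.** *Let Conditions A–C hold. There is a constant $C_\gamma$, depending only on $\gamma$, such that if*

$$\delta:=\vartheta\sqrt q\,\exp\{C_\gamma(1+\log_+\sigma)^{1/\gamma}\}\le1/2,$$

*then*

$$P(M_n\ge m)\le2\delta^m\qquad\text{for all }n\ge1,\ m\ge1.$$

*The requirement on $\delta$ is met for every $\sigma$ if $q$ is small enough, and for every $p$, with $q=1$, if $\sigma$ is small enough.*

PROOF. Condition on $U$, fix $u\in\mathcal A^n$ with $u\ne U$, and put $D=u-U$. Then

$$\Phi(U)-\Phi(u)=\frac{D'\Gamma_n(f_\gamma)^{-1}X}{\sigma^2}-\frac{Q(D)}{2\sigma^2}+(\|U\|_0-\|u\|_0)\log(1/q).$$

Conditions A and C give $E\exp(b'X)\le\exp\{\sigma^2b'\Gamma_n(f_\gamma)b/2\}$ for all $b\in\mathbb R^n$. Markov's inequality, applied to $\exp\{(\Phi(U)-\Phi(u))/2\}$, therefore yields

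$$P(\Phi(u)\le\Phi(U)\mid U)\le q^{(\|u\|_0-\|U\|_0)/2}\exp\{-Q(D)/(8\sigma^2)\}.\tag{2.1}$$

Let $J=\{x_1<\dots<x_N\}$ be the support of $D$, and put $x_0=0$, $x_{N+1}=n+1$. Call $\Delta_i=x_{i+1}-x_i$, $0\le i\le N$, the *gaps* of $J$. Let $i^*$ be the first index of a longest gap, and set

$$w(J)=\prod_{i\ne i^*}\Delta_i^{-2}.$$

We split the exponent in (2.1) into two halves. For one half we use $Q(D)\ge\sum_jD_j^2$, which holds because $f_\gamma\le1$. For the other we use Lemma 2.1 below, with its constant $B$. This bounds (2.1) by

$$B^Nw(J)\prod_{j\in J}q^{(1\{u_j\ne0\}-1\{U(j)\ne0\})/2}\exp\Big(-\frac{(u_j-U(j))^2}{16\sigma^2}\Big).$$

Now sum over all $u$ that differ from $U$ exactly on $J$, and take the expectation over $U$. The product factorizes, and each $j\in J$ contributes at most

$$\vartheta\{q^{1/2}+(1-p)q^{-1/2}\}\le2\vartheta\sqrt q.$$

Since the gaps add up to $n+1$, the set $J$ is determined by $i^*$ and the other $N$ gaps. Hence

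$$\sum_{\#J=N}w(J)\le(N+1)(\pi^2/6)^N\le4^N,$$

whatever the value of $n$. As $\Phi(\hat U)\le\Phi(U)$, it follows that $P(M_n=N)\le(8B\vartheta\sqrt q)^N\le\delta^N$ for a suitable $C_\gamma$. Summation over $N\ge m$ gives the bound. The last assertion holds because $\vartheta$ is finite and tends to 0 with $\sigma$. ∎

It remains to prove the deterministic inequality on which the argument rests.

**LEMMA 2.1.** *Let $\gamma>2$ and $\sigma>0$. Let $D\in\mathbb R^n$ have support $J$ of size $N\ge1$, with $|D_j|\ge1$ on $J$. Then*

$$\exp\{-Q(D)/(16\sigma^2)\}\le B^Nw(J),\qquad B=\exp\{C(1+\log_+\sigma)^{1/\gamma}\},$$

*where $C$ depends only on $\gamma$.*

PROOF. For $k\ge1$ let $n_k$ be the number of $i\ne i^*$ with $\Delta_i\ge2^k$. Then $n_k\le N$ and

$$\sum_{i\ne i^*}\log_2\Delta_i\le N+\sum_{k\ge1}n_k.\tag{2.2}$$

Put $K_k=\lfloor\frac18(k\log2/16)^{\gamma-1}\rfloor$. Choose $k_*=k_*(\gamma)$ such that $4\le K_k\le2^{k/4}/40$ for all $k\ge k_*$. We claim that

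$$n_k\le N/K_k+2^{-kK_k}Q(D),\qquad k\ge k_*.\tag{2.3}$$

Write $L=2^k$, $K=K_k$ and $m=4K$, and suppose $n_k\ge1$. There are then $n_k+1$ gaps of length at least $L$. For each of them except the rightmost, take its right endpoint $y\in J$ and form the window $I_y=(y-L/2,y+L/2)$. These $n_k$ windows are disjoint and lie in $(0,n+1)$. At most $N/K$ of them contain more than $K$ points of $J$. Call the others *light*, and let $l$ be their number.

On a light window define

$$\psi(x)=\operatorname{sgn}(D_y)\Big(1-\frac{4(x-y)^2}{L^2}\Big)^m\prod_{x_i\in J\cap I_y,\ x_i\ne y}\frac{x-x_i}{y-x_i},$$

and put $\psi=0$ outside the light windows. Regarding $\psi$ also as a vector in $\mathbb R^n$, we have $\psi'D=\sum_{y\text{ light}}|D_y|\ge l$.

On the complex disc $|x-y|\le L$ the displayed polynomial is bounded by $5^m(1+L)^K\le5^mL^{2K}$. Cauchy's estimate with radius $L/2$, together with $10m\le L^{1/4}$, shows that on the window

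$$|\psi^{(m)}|\le(10m/L)^mL^{2K}\le L^{-K}.$$

The polynomial vanishes to order $m$ at both ends of the window, so $\psi^{(m-1)}$ is Lipschitz on $\mathbb R$ with constant $L^{-K}$. Hence the $m$-th backward difference satisfies $|\nabla^m\psi(j)|\le L^{-K}$. It is non-zero for at most $l(L+m)\le2lL$ integers $j$.

Since $|1-e^{i\omega}|\ge e^{-v}$, the definition of $K$ gives

$$\frac{f_\gamma(\omega)}{|1-e^{i\omega}|^{2m}}\le\exp(2mv-v^\gamma)\le\exp\{(8K)^{\gamma/(\gamma-1)}\}\le L^{K/2}.$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$l^2\le Q(D)\,\psi'\Gamma_n(f_\gamma)\psi\le Q(D)L^{K/2}\sum_j|\nabla^m\psi(j)|^2\le2lL^{1-3K/2}Q(D).$$

As $K\ge4$, this gives $l\le L^{-K}Q(D)$ and proves (2.3).

The series $\sum_{k\ge k_*}1/K_k$ converges, and this is the step that needs $\gamma>2$. For any $k_0\ge k_*$, (2.2) and (2.3) therefore give

$$\sum_{i\ne i^*}\log_2\Delta_i\le(k_0+C)N+2^{1-k_0K_{k_0}}Q(D).$$

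Because $kK_k$ is of exact order $k^\gamma$, we can choose $k_0\le C(1+\log_+\sigma)^{1/\gamma}$ with $2^{1-k_0K_{k_0}}\le1/(32\sigma^2)$. Multiplying by $2\log2$ and exponentiating proves the lemma. ∎

*Remark 1.* Under the hypotheses of Theorem 2.1, all $n$ errors are removed with probability at least $1-2\delta$, however large $n$ is. Also $EM_n$ is bounded. By stationarity, $U(0)$ is then a.s. a function of the two-sided sequence $Y$, which is perfect filtering in Furstenberg's sense.

*Remark 2.* Under Condition D no estimator has $M_n\to0$ in probability. Even given all earlier values of $X$ and $U$, the variable $X(n)$ is normal with variance at least $\exp\int\log f>0$. Thus the last label is wrong with probability bounded away from zero.

*Remark 3.* Let $\hat g_n$ be the kernel density estimator computed from the $Y(j)-\hat U(j)$, with bounded kernel $W$ and bandwidth $\lambda(n)$. Let $g_n^\circ$ be the same estimator computed from the unobserved $X(j)$. Under the hypotheses of Theorem 2.1, the Borel–Cantelli lemma gives

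$$\sup_x|\hat g_n(x)-g_n^\circ(x)|\le\frac{2M_n\sup|W|}{n\lambda(n)}=O\Big(\frac{\log n}{n\lambda(n)}\Big)\quad\text{a.s.}$$

This is $o(n^{-1/2})$ for bandwidths of order $n^{-1/5}$. The cleaned estimator thus inherits the rates, constants and limit laws of the error-free one. No condition on the characteristic function of the errors is involved.

We turn to the limits of identification. Call the labels *unidentifiable* if

$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \frac1n\sum_{j=1}^nP(\hat T(j)\ne T(j))>0.$$

The infimum is over all rules based on $Y(1),\dots,Y(n)$, including those that know the filter and all distributions.

We shall use two classical facts (Grenander and Szegő (1958)). First, $\log f$ is integrable under Condition A. Second, if $w\ge0$ and $\log w$ are both integrable, then

$$n^{-1}\log\det\Gamma_n(w)\ge\int\log w,\qquad n^{-1}\log\det\Gamma_n(w)\to\int\log w.\tag{2.4}$$

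**THEOREM 2.2.** *Let Conditions A and D hold, with any $p\in(0,1)$.*

(a) *If $e(1)$ has a density bounded away from zero on some interval, the labels are unidentifiable for every filter.*

(b) *There is one law for $e(1)$, satisfying Condition B and having all moments finite, under which the labels are unidentifiable whenever $f\ge cf_\gamma$ for some $c>0$ and $1<\gamma<2$.*

(c) *If $f\ge cf_\gamma$ for some $c>0$ and $1<\gamma<3/2$, the labels are unidentifiable for every law of $e(1)$ that has an atom.*

(d) *If the $\rho_k$ decay geometrically, the labels are unidentifiable for some finitely supported law satisfying Condition B. If in addition all zeros of $\sum\rho_kz^k$ on the unit circle are roots of unity, they are unidentifiable for every law that has an atom.*

PROOF. (a) Write the law of $U(j)$ as a mixture of three components: mass $p$ at zero, a density $h$ with weight $r>0$, and a remainder. We can take $h$ supported in some $[-s_0,s_0]$ with $\sqrt h$ continuously differentiable on $\mathbb R$. Then, for some $c_h$,

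$$\int_{\mathbb R}\sqrt{h(x)h(x-s)}\,dx\ge1-c_hs^2.$$

Fix $\tau\in(0,1/2]$ with $2\tau c_hs_0^2\le1/2$. Let $\Lambda\subset\{1,\dots,n\}$ be the set of times at which the component $h$ is chosen.

The eigenvalues of $\Gamma_n(\min(f,1))$ lie in $(0,1]$, and by (2.4) their product is at least $\exp(-Cn)$. So there is an $\alpha>0$, independent of $n$, such that the eigenvectors with eigenvalues at least $\alpha$ span a space $V$ of codimension at most $r\tau n/2$. For $D\in V$ we have $D'\Gamma_n(f)^{-1}D\le|D|^2/\alpha$.

Call $j$ *masked* if some $D\in V$ supported on $\Lambda\cup\{j\}$ has $D_j=1$ and $\sum_{i\ne j}D_i^2\le2\tau$. This event depends only on $\Lambda\setminus\{j\}$.

Let $\Pi$ be the orthogonal projection onto the vectors of $V$ supported on $\Lambda$. Then $\sum_{j\in\Lambda}(1-\Pi_{jj})\le r\tau n/2$, so $\Pi_{jj}\ge1-\tau$ for all but at most $rn/2$ of the $j\in\Lambda$. Such a $j$ is masked, since the $j$-th column of $\Pi$ divided by $\Pi_{jj}$ has squared norm $1/\Pi_{jj}\le1+2\tau$. Taking expectations gives

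$$r\sum_jP(j\text{ masked})=E\#\{j\in\Lambda:j\text{ masked}\}\ge rn/2.$$

Fix $j$. Condition on $\Lambda\setminus\{j\}$ and on the errors outside $\Lambda\cup\{j\}$, and suppose that $j$ is masked by $D$. Changing $U(j)$ from 0 to $s$ has the same effect on $Y$ as adding $sD$ to $X$ and subtracting $sD_i$ from each $U(i)$, $i\in\Lambda\setminus\{j\}$. Hellinger affinity is multiplicative over independent components and does not decrease under measurable maps. For $|s|\le s_0$ the two laws of $Y$ therefore have affinity at least

$$\exp\{-s^2|D|^2/(8\alpha)\}\Big(1-c_hs^2\sum_{i\ne j}D_i^2\Big)\ge\beta:=\tfrac12\exp\{-s_0^2/(4\alpha)\}.$$

By Le Cam's inequality, the two error probabilities of any test between them add up to at least $\beta^2/2$. Integrating against $h(s)$, we find that the conditional probability of $\hat T(j)\ne T(j)$ is at least $\min(p,r)\beta^2/2$. Summation over $j$ proves (a).

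(b), (c) We apply Lemma 2.2 below. Put $\tau=1$ in case (b) and $\tau=2$ in case (c), so that $\tau<1/(\gamma-1)$. Suppose that for all large integers $K$ we have a polynomial $G=SR$ with these properties:

1. $R$ is divisible by $(1-z)^K$, has degree at most $2K^4$, and has at most $K^{\tau+o(1)}$ non-zero coefficients, all of modulus at most 5.
2. $|S(e^{i\omega})|\le K^{o(1)}e^{-kv}$ uniformly in $\omega$, where $k/(\log K)^{\gamma-1}\to\infty$.
3. $G$ has the form required in Lemma 2.2, with $\ell=3K^4$ and $\log(1/\kappa)\le K^{\tau+o(1)}$.

Put $v_1=2\log(\pi K^4)$, $v_2=K^{1/(\gamma-1)}$ and $\eta=\exp(-v_2/2)$. For large $K$ we split $\int\log(1+\eta|G|^2/f)$ into three parts.

For $v\le v_1$ we have $v^\gamma\le kv$, hence $|S|^2/f\le K^{o(1)}$. This part is at most $\eta K^{o(1)}\int|R|^2\le\eta K^{\tau+o(1)}$.

For $v>v_1$, the first $K$ terms of the Taylor expansion of $R(e^{i\omega})$ at $\omega=0$ vanish, so

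$$|R(e^{i\omega})|\le5K^{\tau+o(1)}\frac{(2K^4|\omega|)^K}{K!}\le(K^4|\omega|)^K\le e^{-Kv/2}.$$

For $v_1<v\le v_2$ we have $v^\gamma\le Kv$. Thus $|G|^2/f\le K^{o(1)}$ there, and this part is at most $\eta K^{o(1)}$.

For $v>v_2$ we have $\eta|G|^2\le1$, so the last part is at most $\int_{v_2}^\infty(v^\gamma+C)e^{-v}dv\le\eta$.

Altogether the integral is at most $\eta K^{\tau+o(1)}$, whereas

$$2\eta\log\frac{\kappa}{\ell\eta}\ge\eta\big(K^{1/(\gamma-1)}-K^{\tau+o(1)}\big).$$

Hence $\eta<\kappa/\ell$ and (2.5) hold for large $K$. It remains to construct $G$.

*Construction for* (b). Let $t_i=\cos(i\pi/K)$, $0\le i\le K$. These points are at least $2/K^2$ apart. The numbers $\prod_{j\ne i}|t_i-t_j|^{-1}$ equal $2^{K-1}/K$ for $0<i<K$ and half of this for $i=0,K$ (Salzer (1972)). Let $x_i$ be an integer nearest to $K^4(1-t_i)$, and put

$$d_i=2\,\frac{\prod_{j\ne0}(x_0-x_j)}{\prod_{j\ne i}(x_i-x_j)},\qquad R(z)=\sum_{i=0}^Kd_iz^{x_i}.$$

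Uniformly in $i\ne j$ we have $|x_i-x_j|=K^4|t_i-t_j|(1+O(K^{-2}))$. So $d_0=2$ and $1\le|d_i|\le5$ for large $K$. The $d_i$ are proportional to the weights of a $K$-th divided difference. Thus $\sum_id_ix_i^s=0$ for $0\le s<K$, and property 1 holds.

Take $S=(1-z)^k$ with $k=\lceil\log K/\log\log K\rceil$. Since $|S|\le\pi^ke^{-kv}$, property 2 holds for every $\gamma<2$. The $x_i$ are more than $k$ apart. So for $K\ge K_0$ the polynomial $G=G_K$ has constant term 2 and $(k+1)(K+1)$ non-zero coefficients, all with modulus in $[1,K]$.

List the other non-zero coefficients of $G_{K_0},G_{K_0+1},\dots$ in order as $c_1,c_2,\dots$. Those of $G_K$ have indices between $K-K_0$ and $K^3$. Put $\beta_0=2$, $c_0=0$ and

$$\beta_m=\beta_{m-1}+|c_{m-1}|+|c_m|+1,\qquad m\ge1.$$

The set $\mathcal A$ consisting of $0$, $2$ and all $\beta_m$, $\beta_m+c_m$ satisfies Condition B, and $\beta_m=O(m^2)$. Let $e(1)=2$ with probability $1/2$. Give each of $\beta_m$ and $\beta_m+c_m$, $m\ge1$, a probability proportional to $\exp(-\log^2m)$.

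This law has all moments finite and does not depend on $p$ or $f$. Writing $2=2-0$ and $c_m=(\beta_m+c_m)-\beta_m$, we get $\log(1/\kappa)=O(kK\log^2K)$, which is property 3.

*Construction for* (c). We use the familiar pigeonhole argument from the Prouhet–Tarry–Escott problem; see Borwein *et al.* (1999). Let $N=\lceil4K^2\log K\rceil$. As $E$ ranges over the subsets of $\{0,\dots,N-1\}$, the vector $(\sum_{x\in E}x^s)_{0\le s<K}$ takes at most $(N^K+1)^K$ values. For large $K$ this is less than $2^N$, so two subsets give the same vector. Their difference is a non-zero polynomial $R_0$ of degree less than $N$, with coefficients in $\{0,\pm1\}$ and divisible by $(1-z)^K$.

Let $a$ be an atom of $e(1)$, and put

$$k=\Big\lceil\frac{\sqrt{\log K}}{\log\log K}\Big\rceil,\qquad R(z)=R_0(z^{2^k}),\qquad S(z)=a\prod_{s=0}^{k-1}(1-z^{2^s}).$$

Property 1 is clear. Since $|S|\le|a|2^{k^2}\pi^ke^{-kv}$, property 2 holds for $\gamma<3/2$. The polynomial $G$ has at most $2^kN=K^{2+o(1)}$ non-zero coefficients. Each equals $a-0$ or $0-a$, and both kinds occur because $G(1)=0$. This gives property 3.

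(d) The function $\sum\rho_kz^k$ is analytic beyond the unit circle. Let $G$ be a real polynomial whose zeros are its zeros on the circle, with multiplicities; $G$ is a non-zero constant if there are none. Then $|G|^2/f$ is bounded, so the left side of (2.5) is $O(\eta)$ and (2.5) holds for small $\eta$. Scale $G$ so that its coefficients, together with 0, form a set as in Condition B. Then let $e(1)$ be uniform on the non-zero coefficients and take all $b_i=0$.

If all the zeros are $M$-th roots of unity of multiplicity at most $k$, use instead $G=a\prod_{s<k}(1-z^{M2^s})$ for an atom $a$. Its coefficients lie in $\{0,\pm a\}$. ∎

Parts (b)–(d) relied on the following criterion.

**LEMMA 2.2.** *Let Conditions A and D hold. Let $G(z)=\sum_{i=1}^N(a_i-b_i)z^{x_i}$, where the $x_i$ are distinct integers in $[0,\ell)$, the $a_i,b_i$ are atoms of $U(1)$, and $a_1\ne0=b_1$. Put*

$$\kappa=\prod_{i=1}^N\min\{P(U(1)=a_i),P(U(1)=b_i)\}.$$

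*If for some $\eta\in(0,\kappa/\ell)$*

$$\int\log\Big(1+\frac{\eta|G|^2}{f}\Big)<2\eta\log\frac{\kappa}{\ell\eta},\tag{2.5}$$

*then the labels are unidentifiable.*

PROOF. Put $\theta=\ell\eta/\kappa$. Choose a residue class modulo $\ell$ uniformly at random. For each $t\in\{1,\dots,n-\ell+1\}$ in that class, form the block $\{t+x_1,\dots,t+x_N\}$. These blocks are disjoint.

The law of $U$ on a block dominates $\kappa\{\theta\delta_a+(1-\theta)\delta_b\}$, where $\delta_a$ and $\delta_b$ are the point masses at $a=(a_i)$ and $b=(b_i)$. We may therefore generate $U$ by declaring each block *open* with probability $\kappa$, independently. On an open block, $U$ equals $b+\xi_t(a-b)$ with an independent Bernoulli($\theta$) variable $\xi_t$. On the other blocks it follows the remaining part of the law.

Let $\mathcal F$ be generated by the residue class, the list of open blocks and the errors outside them. With $H$ denoting entropy,

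$$H(\xi\mid\mathcal F)\ge(n-\ell+1)\frac\kappa\ell\,\theta\log\frac1\theta=(n-\ell+1)\,\eta\log\frac1\theta.$$

Let $G_t\in\mathbb R^n$ have entries $a_i-b_i$ at $t+x_i$ and zeros elsewhere. Given $\mathcal F$, observing $Y$ amounts to observing $X+\sum_{t\text{ open}}\xi_tG_t$. The normal law maximizes entropy for a given covariance, so the conditional mutual information satisfies

$$2I(\xi;Y\mid\mathcal F)\le E\log\det\Big(\Gamma_n(f)+\theta\sum_{t\text{ open}}G_tG_t'\Big)-\log\det\Gamma_n(f).$$

Moreover,

$$E\Big(\theta\sum_{t\text{ open}}G_tG_t'\Big)=\eta\sum_{t=1}^{n-\ell+1}G_tG_t'\le\eta\,\Gamma_n(|G|^2).$$

Concavity and monotonicity of $\log\det$, followed by (2.4), give

$$2I(\xi;Y\mid\mathcal F)\le n\int\log(1+\eta|G|^2/f)+o(n).$$

By (2.5) there is thus a $c>0$ with $H(\xi\mid Y,\mathcal F)\ge cn$ for large $n$.

Finally, $\xi_t=T(t+x_1)$. So $\xi$ is determined by $Y$, $\mathcal F$ and the indicators of the events $\hat T(j)\ne T(j)$. If $\bar\pi$ is the average probability of these events, subadditivity and concavity of entropy give

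$$c\le-\bar\pi\log\bar\pi-(1-\bar\pi)\log(1-\bar\pi).$$

Hence $\bar\pi$ is bounded away from zero. ∎

The same lemma shows that, for large $\sigma$, the restriction on $q$ in Theorem 2.1 is necessary and has the right form when the errors take finitely many values.

**THEOREM 2.3.** *Let Conditions A and D hold with $f=\sigma^2f_\gamma$, $\gamma>2$ and $p\ge1/2$. Fix a law for $e(1)$ that satisfies Condition B with a finite set $\mathcal A$. There are constants $C$ and $\sigma_1$, depending only on $\gamma$, $\mathcal A$ and this law, such that for $\sigma\ge\sigma_1$:*

(a) *if $1-p\le\exp\{-C(\log\sigma)^{1/\gamma}\}$, the estimator (1.2) with $q=1-p$ satisfies $P(M_n\ge m)\le2^{1-m}$ for all $n$ and $m$;*

(b) *if $1-p\ge\exp\{-\frac13(\log\sigma)^{1/\gamma}\}$, the labels are unidentifiable.*

PROOF. Part (a) follows from Theorem 2.1 and $\vartheta\le\#\mathcal A$.

For (b) let $a$ be an atom of $e(1)$. Apply Lemma 2.2 with $G=a$, $\ell=1$, $\kappa=(1-p)P(e(1)=a)$ and $\eta=\kappa/2$. Put $v_0=(\log\sigma)^{1/\gamma}$. Since $f\ge\sigma$ for $v\le v_0$, the left side of (2.5) is at most

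$$\frac{a^2}\sigma+\int_{v_0}^\infty\{v^\gamma+\log(1+a^2)\}e^{-v}dv\le e^{-v_0/2}$$

for large $\sigma$. The right side is $\kappa\log2\ge P(e(1)=a)\,e^{-v_0/3}\log2$, which is larger for large $\sigma$. ∎

In the setting of Theorem 2.3 the tolerable contamination decreases more slowly than any power of $\sigma$. Below it the number of mistakes is bounded, and well above it the number is proportional to $n$. For normal innovations and the class of all uniformly discrete error laws, Theorems 2.1 and 2.2(b) identify $\gamma=2$ as the critical depth of the spectral zero. For a prescribed law such as the Bernoulli or Poisson law, our results place the critical exponent only in $[3/2,2]$. We have not settled the boundary case $\gamma=2$, nor whether (1.2) can be replaced by a rule computable in polynomial time.
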